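# Diffusion-Aware Optimization of Planar Networks: An Additive Approximation Scheme in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Is it easier to contain an outbreak, or to help a species disperse, when the network can be drawn on a map? Khalil, Dilkina and Song studied how to delete or add $k$ edges to control the susceptibility $I(G)$ of a linear threshold network. Their guarantees are $1-1/e$ of the best reduction for deletion, and a curvature-dependent factor for addition. We show that if $G$ is planar (for addition, with all candidate edges included), both problems can be solved within an additive $\varepsilon I(G)$ in randomized time $\exp((\log n/\varepsilon)^{O(1)})$. The budget, weights and sources are arbitrary, and directed cycles are allowed. If $G$ is also acyclic, deletion achieves a $1-\varepsilon$ fraction of the best reduction, less $\varepsilon/n$. Without planarity, the additive guarantee for deletion is NP-hard for a fixed $\varepsilon$. The main idea is to cut the network along its own sampled infection paths.

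**Keywords:** diffusion networks; planar graphs; approximation schemes; loop erasure

## 1. INTRODUCTION

Khalil, Dilkina and Song [9] motivate network modification by travel restrictions between cities and by the dispersal of endangered species. Roads, rivers and habitat corridors are often modeled by planar graphs, but the guarantees of [9] use only supermodularity. They allow greedy deletion to leave about 37% of a spread that the same budget could remove almost entirely. We ask whether planarity eliminates this loss.

The usual planar method, due to Baker [2], cuts the graph into thin bands and solves them separately. It does not apply directly, since an infection can travel through every band. Small separators do not suffice either, since a planar graph may need $\Omega(\sqrt n)$ nodes to split it. Cycles add a further difficulty: an infection path cannot revisit a node, so its continuation depends on its whole past.

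**Related work.** The closest work is [9]. For deletion it obtains $1-1/e$ of the optimal reduction, up to sampling error. For addition it bounds the shortfall from the full network by a factor that diverges as the curvature tends to 1. Nguyen et al. [14] speed up deletion by sampling self-avoiding walks, with the same ratio, and Sun et al. [16] treat joint node and edge budgets. For seed selection, Liu and Tao [13] prove APX-hardness on acyclic networks and give an exact algorithm on out-arborescences. Pan and Schild [15] study planar interdiction of matchings and flows. We know of no earlier approximation scheme for either problem of [9] on planar networks.

We borrow several ideas: Baker's shifting [2], separators made of a few root paths [12, 17], a parity argument in the style of Gromov [7], loop erasure and last-exit decompositions [11], enumeration of small samples [1], and sensitivity sampling [10].

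**Our contributions.** Let $I(G)$ be the sum of the influences of the sources in $G$. We treat both problems of [9].

> **Edge deletion.** For planar $G$, we find $k$ edges whose removal leaves susceptibility at most the optimum plus $\varepsilon I(G)$.
>
> **Edge addition.** If the graph $G$ of existing and candidate edges is planar, we find $k$ candidates whose addition gives susceptibility at least the optimum minus $\varepsilon I(G)$.

One randomized algorithm does both in time $\exp((\log n/\varepsilon)^{O(1)})$ (Theorem 7). For deletion, it thus optimizes within $\varepsilon$ the susceptibility ratio plotted in [9]. The time remains quasi-polynomial for inverse-polylogarithmic $\varepsilon$. Hence the guarantee is multiplicative whenever the optimum is an inverse-polylogarithmic fraction of $I(G)$. For deletion in acyclic planar networks, the error is relative to the optimal reduction, apart from a term $\varepsilon/n$. Exact planar deletion is NP-hard, and so is the additive guarantee for deletion without planarity (Theorem 8).

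The new structural fact is that a sampled infection path, however long, is only polylogarithmically more exposed to a fixed solution than the bound for a single node. Interactions across it can therefore be summarized by a small sample. The exponents are large, and we make no claim of practical efficiency.

## 2. LINEAR THRESHOLD MODEL

### 2.1 Cascades and Susceptibility

An influence graph $G$ has nonnegative weights with $\sum_u w(u,v)\le1$ for each node $v$. Every node draws a uniform threshold in $[0,1]$ and becomes active once the weight from its active in-neighbors reaches it. Let $\sigma(a,G)$ be the expected number of nodes activated from $a$. For a nonempty source set $A$, the *susceptibility* is $I(G)=\sum_{a\in A}\sigma(a,G)$. We call $G$ planar if its underlying undirected graph is planar.

Let $D$ be any set of modifiable edges, and put $h(S)=I(G)-I(G\setminus S)$. In the addition problem, as in [9], $G$ is an influence graph containing all candidates. Adding some candidates amounts to deleting the others. Both problems therefore have the form

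$$\text{maximize } \chi h(S) \text{ over } S\subseteq D,\ |S|=k, \tag{1}$$

with $\chi=+1$ for deletion and $\chi=-1$ for addition.

### 2.2 Path Representation

Subdivide each edge $(u,v)$ by a new node, with weight 1 on the first half and $w(u,v)$ on the second. Then $D$ is a set of nodes. Let $V_0$ be the original nodes and $n$ the new number of nodes, which is linear in $|V_0|$ by planarity.

We write walks *against* the direction of influence, so $(x_0,\dots,x_t)$ has weight $\prod_i w(x_{i+1},x_i)$. This is the probability of these steps under the *backward chain*, which moves from $x$ to $y$ with probability $w(y,x)$ and otherwise dies. A *path* is a walk without repeated nodes, possibly a single node. An *infection path* runs from $V_0$ to $A$. We write $H^+$ for the last node of $H$ and $HF$ for concatenation.

A live-edge graph [8] contains at most one path from a given node to another. Hence $I(G)$ is the total weight of infection paths [4, 6], and $h(S)$ is the weight of those meeting $S$. Let $p(x,y)\le1$ be the weight of all paths from $x$ to $y$, and let $\phi(x)=\sum_{a\in A}p(x,a)\le n$.

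Set $N=\lceil n/\varepsilon\rceil$, $\delta=N^{-3}$ and $\zeta=N^{-10}$. We call a quantity *small* if it is at most $(\log N/\varepsilon)^{O(1)}$.

**Estimation.** Each number used by the algorithm is a weighted sum over paths of terms of size $N^{O(1)}$. Each term is either directly computable or an $N^{O(1)}$-Lipschitz function of other such sums. By Hoeffding's inequality, simulating the backward chain estimates it within any $N^{-O(1)}$, with failure probability $f$, in time $N^{O(1)}\log(1/f)$.

**Cleaning.** Repeatedly remove a node whose value $\phi$, estimated within $\zeta$, is below $2\zeta$. This changes each $h(S)$ by at most $3n^2\zeta$. From now on we work in the cleaned network, where $\phi\ge\zeta$ everywhere. Its susceptibility $I$ satisfies $1\le I\le I(G)\le n^2$. We assume that more than a large constant number of nodes remain, since otherwise exhaustive search applies.

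A path from $x$ to $A$ can now be drawn with probability proportional to its weight in expected time $N^{O(1)}$. Run the chain for a uniform number of steps below $n$, and reject unless the result is such a path. A uniform start in $V_0$ gives a random infection path.

## 3. SPACE OF LIVE-EDGE PATHS

We need four properties, whose proofs are in the appendix. The first two hold in every network. Fix a node set $O$, which will be the optimal solution. For $o\in O$, let $\lambda_o$ be the weight of paths from $o$ to $A$ that meet $O$ only at $o$. Put $\bar p(x,y)=p(x,y)+\zeta/n^2$.

### 3.1 Gluing

Two paths placed end to end may intersect. Ignoring this at a first or last visit costs only a logarithmic factor. A family of paths is *prefix-free* if no member is a proper prefix of another.

**PROPOSITION 1.** *There is $\Lambda=O(\log N)$ such that, for all nodes $x,y$:*

*(a) every prefix-free family $\mathcal H$ of paths from $x$ satisfies*
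$$\sum_{H\in\mathcal H}w(H)\,\bar p(H^+,y)\le\Lambda\,\bar p(x,y),\qquad \sum_{H\in\mathcal H}w(H)\,\phi(H^+)\le\Lambda\,\phi(x);$$

*(b) $\sum_{o\in O}\lambda_o\,\bar p(x,o)\le\Lambda\,\phi(x)$.*

### 3.2 Exposure

Let $O_1=\{o\in O:\lambda_o\ge\zeta\}$. Define the *exposure* of a node set $Y$ by

$$u_o(v)=\frac{\lambda_o\,\bar p(v,o)}{\phi(v)},\qquad \operatorname{ex}(Y)=\sum_{o\in O_1}\max_{v\in Y}u_o(v).$$

Roughly, $u_o(v)$ is the chance that a path from $v$ last meets $O$ at $o$. Exposure is monotone and subadditive, and a single node has exposure at most $\Lambda$ by Prop. 1(b). The next result is an analogue of Doob's maximal inequality.

**PROPOSITION 2.** *There is $T=O(\log^4N)$, with $T\ge\Lambda$, such that for every node $x$ and integer $j\ge1$, the paths from $x$ to $A$ of exposure above $jT$ have total weight at most $2^{-j}\phi(x)$.*

### 3.3 Three-Set Separation

Sampled paths cross one another and need not form a tree. The classical three-path separator survives this.

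**PROPOSITION 3.** *Let $\mathbb G$ be a planar triangulation with a root $r$. For each node $x$, let $K_x$ be a connected node set containing $x$ and $r$. For every node set $C$ there are $x,y,z$ such that each component of $\mathbb G-(K_x\cup K_y\cup K_z)$ contains at most $|C|/2$ nodes of $C$.*

### 3.4 Decomposition Along Sampled Paths

Let $q=\lceil16/\varepsilon\rceil$ and $\rho=1+\lceil\log_2n\rceil$. Draw a collection $\mathcal S$ of $N^{13}$ independent infection paths, with probabilities proportional to weight.

**PROPOSITION 4.** *If $G$ is planar, one can compute node sets $U_0,\dots,U_{q-1}$ in time $N^{O(1)}$ such that, with probability $1-O(1/N)$:*

*(a) apart from paths of total weight at most $n^2\zeta$, each infection path is contained in all but at most two of the $U_j$;*

*(b) each $U_j$ comes with a laminar family of subsets, called* regions, *and every node is in at most $\rho$ regions;*

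*(c) each region $C$ has a nonempty subset $X_C$ covered by at most $3(q+1)$ sets, each a path of $\mathcal S$ or a single node;*

*(d) every path inside $U_j$ lies in some region $C$ and meets $X_C$.*

Provided that $O$ is fixed before $\mathcal S$ is drawn, Prop. 2 and a union bound give, with probability at least $1-1/N$,

$$\operatorname{ex}(X_C)\le\beta:=3(q+1)T\lceil14\log_2N\rceil\quad\text{for all regions } C. \tag{2}$$

## 4. NETWORK OPTIMIZATION

The paths meeting $S$ can be counted by their first node in $S$ or by their last. Our algorithm guesses the last-visit counts and checks them at first visits. The checks are linear in the guesses, which lets us compress them by sampling.

Fix $U=U_j$. A walk is *admissible* if it is a path inside $U$. Let $h_U(S)$ be the weight of admissible infection paths meeting $S$. A *history* is an admissible path starting in $V_0$. Histories have total weight at most $n^2$. For a history $H$, let $\phi_U(H)$ be the weight of paths $F$ from $H^+$ to $A$ with $HF$ admissible.

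Insert balanced binary trees into the laminar family of regions. This gives a binary tree of *blocks* with root $U$, single nodes as leaves, and depth $d=O(\log^2n)$. Every region is a block. Set

$$\eta=\frac{\varepsilon}{16\Lambda},\qquad \kappa=\frac{\eta}{2\Lambda(2d+2)\rho\beta},\qquad M=\Big\lceil c_1\frac{\rho^2}{\kappa^2}\log N\Big\rceil,$$

where $c_1$ is a large constant. Note that $M$ is small. For each node $o$, independently of $\mathcal S$, draw a *pool* of $N^{13}M$ paths from $o$ to $A$, with probabilities proportional to weight.

### 4.1 Certificates

A *charge* at $o$ consists of paths $F_1,\dots,F_M$ from its pool and a multiple $\lambda$ of $\zeta$ in $[0,n]$. For a history $H$ ending at $o$, put

$$c(H)=\frac{\lambda}{M}\,\#\{i: HF_i\text{ is admissible}\}.$$

The *value* of the charge is $\sum_{H^+=o}w(H)c(H)$. Its *load* on an arbitrary history $H$ is

$$\ell(H)=\sum_\Gamma w(\Gamma)\,c(H\Gamma),$$

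where $\Gamma$ ranges over paths from $H^+$ to $o$ with $H\Gamma$ admissible.

A *sketch* for a block $B$ is a function on histories of the form

$$J(H)=\sum_{i=1}^M y_i\,\chi\ell_i(H)+\sum_{\text{regions }C\supseteq B}z_C\,\phi(H^+)\,\mathbf 1[H^+\in C].$$

Here the $\ell_i$ are loads of charges. The coefficients are multiples of $N^{-c_2}$ in $[0,N^{c_2}]$, for a large integer constant $c_2$.

For a tolerance $t$, write $f\preceq f'$ *on $Y$* if $\sum_{H^+\in Y}w(H)\,(f(H)-f'(H))_+\le t$.

A *$t$-certificate* for $S\subseteq D\cap U$ assigns a charge, with load $\ell_s$, to each $s\in S$, and a sketch $J_B$ to each block, subject to three conditions.

- **(C1)** At a leaf, $J_{\{s\}}=\chi\ell_s$ if $s\in S$, and $J_{\{s\}}=0$ otherwise.
- **(C2)** If $B$ has children $B_1,B_2$, then $J_{B_1}+J_{B_2}\preceq J_B$ on $U\setminus B$.
- **(C3)** For $s\in S$, we have $\chi\ell_s+\sum_BJ_B\preceq\chi\phi_U+\eta\,\phi(s)$ on $\{s\}$. The sum is over the siblings of the blocks containing $s$.

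The value $\operatorname{val}$ of a certificate is the sum of the values of its charges. Our error terms are

$$\operatorname{first}(S)=\sum_Hw(H)\phi(H^+),\qquad \operatorname{last}(O)=\sum_{x\in V_0}\sum_{o\in O}p(x,o)\lambda_o,$$

where $H$ ranges over paths from $V_0$ that meet $S$ exactly at their last node. By Prop. 1, both are at most $\Lambda I$.

### 4.2 Soundness

**THEOREM 5.** *Every $2\delta$-certificate for $S$ satisfies*
$$\chi\operatorname{val}\le\chi h_U(S)+\eta\operatorname{first}(S)+4n\delta.$$

PROOF. Let $\mathcal H$ be the histories that meet $S$ exactly at their last node. Splitting at the first visit to $S$ gives

$$\operatorname{val}=\sum_{H\in\mathcal H}w(H)\sum_{o\in S}\ell_o(H),\qquad h_U(S)=\sum_{H\in\mathcal H}w(H)\,\phi_U(H).$$

For $H\in\mathcal H$ ending at $s$, add (C3) to the inequalities (C2) of all internal blocks not containing $s$. The sketches telescope. By (C1), the result is

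$$\chi\sum_{o\in S}\ell_o(H)\le\chi\phi_U(H)+\eta\,\phi(s),$$

up to the violations of these inequalities at $H$. Multiply by $w(H)$ and sum over $\mathcal H$. There are at most $2n$ conditions, each with weighted violation at most $2\delta$. □

### 4.3 Completeness

**THEOREM 6.** *Assume Prop. 4(b)–(d) and (2). With probability $1-O(1/N)$ over the pools, $O\cap U$ has a $\delta$-certificate with*
$$\chi\operatorname{val}\ge\chi h_U(O)-\kappa\operatorname{last}(O)-\delta.$$

PROOF. We construct the certificate at random. We first ignore rounding and the failures of two sampling estimates, and account for them at the end.

*Charges.* For a history $H$ ending at $o\in O$, let $c_o^*(H)$ be the weight of paths $F$ from $o$ to $A$ that meet $O$ only at $o$ and have $HF$ admissible. Define loads $\ell_o^*$ and values from $c^*_o$ as above. Splitting at the last visit to $O$ shows that these values sum to $h_U(O)$, and that

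$$\sum_o\ell_o^*(H)=\phi_U(H)\quad\text{whenever }H^+\in O.$$

For $o\notin O_1$, use a charge with $\lambda=0$. For $o\in O_1$, use $\lambda=\lambda_o$ and the first $M$ pool paths that meet $O$ only at $o$. Each pool path qualifies with probability at least $\zeta/n$. Viewing each pool as the start of an infinite sample, the first $M$ qualifying paths are independent, and with probability $1-O(1/N)$ they lie in the pools for all $o$.

For $o\in O_1$ we have $\mathbb E\,c_o(H)=c_o^*(H)$. By Hoeffding's inequality,

$$|c_o(H)-c_o^*(H)|\le\kappa\lambda_o \tag{3}$$

except with probability $2e^{-2M\kappa^2}$. Given (3), the total value is within $\kappa\operatorname{last}(O)$ of $h_U(O)$. Prop. 1(b) also gives

$$\Big|\sum_o\ell_o(H)-\phi_U(H)\Big|\le\kappa\Lambda\,\phi(H^+)\quad\text{whenever }H^+\in O. \tag{4}$$

*Domination.* For $o\in O_1$, put $\beta_C(o)=\max_{v\in X_C}u_o(v)$ and

$$\Delta(s,o)=\Lambda\,\phi(s)\sum_{C\ni s,o}\beta_C(o).$$

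Let $H^+=s$. By Prop. 4(d), each admissible path from $s$ to $o$ meets $X_C$ for some region $C\ni s,o$. Split it at its first node in $X_C$. With $\Gamma$ ranging over the paths from $s$ that meet $X_C$ exactly at their last node,

$$\ell_o(H)\le\sum_{C\ni s,o}\sum_\Gamma w(\Gamma)\,\lambda_o\,p(\Gamma^+,o)\le\sum_{C\ni s,o}\beta_C(o)\sum_\Gamma w(\Gamma)\phi(\Gamma^+)\le\Delta(s,o). \tag{5}$$

The last step is Prop. 1(a). By (2) and Prop. 4(b),

$$\sum_{o\in O_1}\Delta(s,o)\le\Lambda\rho\beta\,\phi(s). \tag{6}$$

*Sketches.* For a block $B$, let $\ell_B$, $\Delta(s,B)$ and $\beta_C(B)$ denote sums over $o\in O_1\cap B$. A region containing a node of $B$ and a node outside $B$ contains all of $B$. So for $s\notin B$,

$$\Delta(s,B)=\Lambda\,\phi(s)\sum_{C\supseteq B}\beta_C(B)\,\mathbf 1[s\in C]. \tag{7}$$

Define leaf sketches by (C1). If an internal block $B$ misses $O_1$ or lies in no region, set $J_B=0$. In that case $\ell_B$ and $\Delta(\cdot,B)$ vanish outside $B$.

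Otherwise, let $\pi(o)$ be the average of $\beta_C(o)/\beta_C(B)$ over the at most $\rho$ regions $C\supseteq B$. This is a probability distribution on $O_1\cap B$, and $\beta_C(o)\le\rho\,\pi(o)\beta_C(B)$. By (5) and (7), for $H^+=s\notin B$,

$$0\le\ell_o(H)/\pi(o)\le\rho\,\Delta(s,B).$$

Let $\hat\ell_B$ be the average of $\ell_o/\pi(o)$ over $M$ independent draws from $\pi$. Hoeffding's inequality gives

$$|\hat\ell_B(H)-\ell_B(H)|\le\kappa\,\Delta(s,B) \tag{8}$$

except with probability $2e^{-2M\kappa^2/\rho^2}$. If $B$ has height $b$, let $J_B$ be $\chi\hat\ell_B$ plus $(2b+1)\kappa$ times the right side of (7). Given (8), every block satisfies, outside $B$,

$$\chi\ell_B+2b\kappa\,\Delta(\cdot,B)\ \le\ J_B\ \le\ \chi\ell_B+(2b+2)\kappa\,\Delta(\cdot,B).$$

Children have height at most $b-1$, and both $\ell_B$ and $\Delta(\cdot,B)$ are additive in $B$. This proves (C2). By (4) and (6), the left side of (C3) is at most

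$$\chi\phi_U+\kappa\Lambda\,\phi(s)+(2d+2)\kappa\Lambda\rho\beta\,\phi(s)\ \le\ \chi\phi_U+\eta\,\phi(s).$$

*Rounding and failures.* Rounding each $\lambda_o$ down to a multiple of $\zeta$ includes the choice $\lambda=0$ outside $O_1$. It preserves (5). It changes the value, and the weighted violation of (4), by at most $n^3\zeta$.

For $o\in O_1$ we have $\zeta^2/n^3\le u_o\le\Lambda$, so all sketch coefficients are $N^{O(1)}$. For large $c_2$, rounding them changes each violation by at most $\delta/3$.

Finally, a failure of (3) or (8) has size $N^{O(1)}$. A failure of (3) affects only the loads on the at most $n$ prefixes of its history. For large $c_1$, the expected total weighted effect of all failures is thus at most $\delta/(3N)$. By Markov's inequality it is at most $\delta/3$ with probability $1-1/N$. □

## 5. APPROXIMATION ALGORITHM

Can we find the best certificate without listing all sets $S$? Once the sketches of two sibling blocks are fixed, the conditions inside one block no longer involve the choices inside the other.

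**Overall Algorithm.** Algorithm 1 uses this observation. Its tests estimate violations within $\delta/2$, so they accept violations up to $\delta$ and reject those above $2\delta$. Values of charges are estimated within $\delta$.

> **Algorithm 1: PATHSEPARATION**
>
> 1. Clean the network. Draw $\mathcal S$ and the pools.
> 2. For each $U=U_j$ and each $k'$ with $k-|D\setminus U|\le k'\le k$, call SOLVE$(U,k',0,0)$. Pad any solution to size $k$ from $D\setminus U$, which includes the cleaned nodes of $D$.
> 3. Estimate $h$ within $\delta$ for each solution, and return the best for (1).
>
> SOLVE$(B,k_B,J,J_{\rm out})$:
>
> - If $B=\{s\}$, try no charge if $k_B=0$, and every charge at $s$ if $k_B=1$ and $s\in D$. Require (C1) for $J$. For a charge, also test (C3) with $J_{\rm out}$ as the sum over siblings.
> - Otherwise, try all $k_1+k_2=k_B$ and all sketches $J_1,J_2$ for the children that pass (C2). Combine SOLVE$(B_1,k_1,J_1,J_{\rm out}+J_2)$ with SOLVE$(B_2,k_2,J_2,J_{\rm out}+J_1)$.
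> - Return the feasible choice with the largest estimated $\chi\operatorname{val}$, or report that none exists.

**THEOREM 7.** *Let $G$ be a planar influence graph, let $\varepsilon\in(0,1)$, and let $S^*$ be optimal for (1). Algorithm 1 runs in time $\exp((\log n/\varepsilon)^{O(1)})$, times a polynomial in the input length. With probability at least $2/3$, its output satisfies*
$$\chi h(\hat S)\ge\chi h(S^*)-\varepsilon I(G).$$
*If $G$ is also acyclic and $\chi=+1$, then with probability at least $2/3$,*
$$h(\hat S)\ge(1-\varepsilon)h(S^*)-\varepsilon/n.$$

PROOF. There are $N^{O(M)}$ charges and $N^{O(M^2)}$ sketches per block. The recursion has depth $d$, so it makes $N^{O(M^2d)}$ calls, and $M^2d$ is small. We choose the failure probability of each estimate so that all are correct with probability $0.9$. Truncating the rejection sampling makes the time bound worst-case.

Let $O$ be the part of $S^*$ that survives cleaning. By Prop. 4(a), for some $U=U_j$ the inadmissible infection paths weigh at most $2I/q+n^2\zeta$. This choice does not depend on the pools.

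For this $U$ and $k'=|O\cap U|$, the certificate of Theorem 6 passes every test. Hence SOLVE returns a $2\delta$-certificate, for some set $S$, whose $\chi\operatorname{val}$ is at most $2n\delta$ lower. Theorem 5 gives

$$\chi h_U(S)\ge\chi h_U(O)-\kappa\operatorname{last}(O)-\eta\operatorname{first}(S)-O(n\delta). \tag{9}$$

The two middle terms total at most $2\eta\Lambda I=\varepsilon I/8$. Padding does not change $h_U$. Replacing $h_U$ by $h$ on both sides costs at most $4I/q+2n^2\zeta\le\varepsilon I/4+2n^2\zeta$. Cleaning and the final selection cost $O(\delta)$. Since $I\ge1$ and $n\delta\le\varepsilon/n^2$, the first claim follows.

In an acyclic network every concatenation of paths is a path. Thus $\operatorname{first}(S)=h(S)$ and $\operatorname{last}(O)=h(O)$. Apply Prop. 4(a) only to the paths meeting $O$, and choose $U$ with $h_U(O)\ge(1-2/q)h(O)-n^2\zeta$. Then (9) yields

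$$(1+\eta)\,h(S)\ge(1-2/q-\kappa)\,h(O)-O(n\delta).$$

Padding can only increase $h$, so the second claim follows. □

## 6. HARDNESS

We use two facts about independent sets in graphs with $m$ vertices and maximum degree 3. Deciding whether there is one of size $k$ is NP-hard for planar graphs [5]. For general graphs and some constant $c>0$, it is NP-hard to distinguish independence number at least $k$ from at most $k-cm$ [3]. Our reduction is similar in spirit to the one for seed selection in [13].

**THEOREM 8.** *With the sources part of the input, exact edge deletion is NP-hard on planar acyclic networks. On general acyclic networks, it is NP-hard within an additive $\varepsilon_0I(G)$, for some constant $\varepsilon_0>0$.*

PROOF. Take an instance with gap $g$, where $g=1$ or $g=cm$. Orient its edges from lower to higher index, and let $d_i^-,d_i^+$ be the in- and out-degrees. Set $\theta=1/\lceil26k/g\rceil$ and $W=20m/\theta$. Build the following network.

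- Vertex $i$ becomes an edge $e_i=(x_i,y_i)$ of weight 1.
- An oriented edge $ij$ becomes $(y_i,x_j)$, of weight $\theta$.
- A private source has weight-1 edges to two new nodes. Each has an edge to $x_i$ of weight $(1-\theta d_i^-)/2$.
- Node $y_i$ has weight-1 edges to $W(1-\theta d_i^+)$ new leaves.

The network is acyclic. It is planar when the input is, because the in-edges at a vertex of degree at most 3 are consecutive around it. The infection paths of each node have total weight 1. So $I(G)\le2Wm$, and non-leaves contribute $5m$.

Now count only the infection paths of leaves. By downward induction on $i$, each $e_i$ carries weight exactly $W$. Every other edge carries at most $W/2$. For an independent set of size $k$, inclusion–exclusion shows that its edges $e_i$ cover at least

$$kW\Big(1-\sum_{t\ge2}(3\theta)^t\Big)\ge kW(1-13\theta^2)\ge W(k-\theta g/2).$$

Suppose instead that the independence number is at most $k-g$, and a solution uses $k_0$ of the edges $e_i$. Their vertices span at least $k_0-k+g$ edges, and each of these causes weight $\theta W$ to be counted again. The solution therefore covers at most

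$$W\big(k_0-\theta(k_0-k+g)+(k-k_0)/2\big)\le W(k-\theta g).$$

Restoring the non-leaves leaves a gap of at least $\theta gW/4$. This is positive for $g=1$, and a constant fraction of $I(G)$ for $g=cm$. □

Three questions remain open for planar networks: a polynomial running time, a multiplicative guarantee for deletion with cycles, and a multiplicative guarantee for addition.

## APPENDIX

**Proof of Prop. 1.** Let $\mathcal W$ be the set of walks from $x$ to $y$ that are concatenations of two paths. We first bound its weight. Multiply every edge weight by $1-1/n$, and call the new weight $w'$. Walks in $\mathcal W$ have at most $2(n-1)$ steps, so $w\le e^2w'$ on $\mathcal W$. All walks from $x$ together have $w'$-weight at most $n$.

For a path $\gamma$ from $x$ to $y$ and $z\in\gamma$, a *loop at $z$* is a nontrivial walk from $z$ that first returns to $z$ at its end and avoids the nodes of $\gamma$ before $z$. Let $r_z<1$ be the $w'$-weight of these loops, and put $R(\gamma)=\sum_z r_z$.

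Insert any finite sequence of loops at each node of $\gamma$. The resulting walk determines $\gamma$ and the loops, because each node of $\gamma$ follows the last visit to its predecessor. Hence

$$\sum_\gamma w'(\gamma)e^{R(\gamma)}\le\sum_\gamma w'(\gamma)\prod_{z\in\gamma}\frac1{1-r_z}\le n.$$

Given $HF\in\mathcal W$, let $z$ be the first node of $H$ that lies on $F$. Following $H$ to $z$ and then $F$ from $z$ gives a path $\gamma$. The rest of $HF$ is empty or is one loop at $z$. Use $R\le t+e^{R-t}$ with $t=\ln(n^3/\zeta)$. Then

$$w(\mathcal W)\le e^2\sum_\gamma w'(\gamma)(1+R(\gamma))\le e^2\big((1+t)p(x,y)+\zeta/n^2\big)\le\Lambda_0\,\bar p(x,y),$$

where $\Lambda_0=e^2(1+t)$.

In (a), the walk $HF$ determines $H$ because $\mathcal H$ is prefix-free. In (b), it determines the split point, which is its last visit to $O$. So in both cases no walk of $\mathcal W$ is counted twice. For the statements about $\phi$, sum over $y\in A$ and use $\sum_{y\in A}\bar p(x,y)\le2\phi(x)$. The terms $\zeta/n^2$ on the left are covered by $\sum_{\mathcal H}w(H)\le1$ in (a), and by $\sum_o\lambda_o\le n^2$ and $\zeta\le\phi(x)$ in (b). Thus $\Lambda=2\Lambda_0+1$ suffices. □

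**Proof of Prop. 2.** For $o\in O_1$, the values of $u_o$ lie in $[\zeta^2/n^3,\Lambda]$. This range is covered by $L=O(\log N)$ dyadic intervals $[\theta,2\theta)$. Set $T=4L\Lambda^3$. Let $\mathcal B$ consist of the paths from $x$ that have exposure above $T$ while no proper prefix does. This family is prefix-free.

Fix $o$ and $\theta$, and let $Z=\{v:u_o(v)\ge\theta\}$. Split each $H\in\mathcal B$ meeting $Z$ at its first node in $Z$. The initial parts $H'$ are prefix-free, and so are the remainders that follow a given $H'$. On $Z$ we have $\phi(v)\le\lambda_o\bar p(v,o)/\theta$. Two applications of Prop. 1(a) give

$$\sum_{H\in\mathcal B,\ H\cap Z\ne\emptyset}w(H)\phi(H^+)\le\Lambda\sum_{H'}w(H')\phi(H'^+)\le\frac{\Lambda^2}{\theta}\,u_o(x)\phi(x).$$

Multiply by $2\theta$, and sum over $\theta$ and $o$:

$$\sum_{H\in\mathcal B}w(H)\phi(H^+)\operatorname{ex}(H)\le2L\Lambda^2\operatorname{ex}(\{x\})\,\phi(x)\le2L\Lambda^3\phi(x).$$

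Since $\operatorname{ex}(H)>T$ on $\mathcal B$, we get $\sum_{\mathcal B}w(H)\phi(H^+)\le\phi(x)/2$.

Let $b_j(x)$ be the weight to be bounded, with $b_0=\phi$. A path counted by $b_j(x)$ has a prefix $H\in\mathcal B$. The part before $H^+$ has exposure at most $T$, so the part from $H^+$ onward has exposure above $(j-1)T$. By induction,

$$b_j(x)\le\sum_{H\in\mathcal B}w(H)\,b_{j-1}(H^+)\le2^{-j}\phi(x).\qquad\square$$

**Proof of Prop. 3.** Suppose that no triple works. Add edge sets and face sets modulo 2. Choose a path $Q_x$ from $x$ to $r$ inside $K_x$. For each edge $xy$, the set $Q_x+xy+Q_y$ has even degrees, so it is the boundary of exactly two complementary face sets.

The graph $\mathbb G-(K_x\cup K_y)$ has a unique component holding more than half of $C$. No edge of that boundary touches this component, so all faces incident with the component lie in one of the two face sets. Call the other one $F_{xy}$.

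For a face $f=xyz$, the sum $F_{xy}+F_{yz}+F_{zx}$ has the same boundary as $f$. It is therefore $\{f\}$ or its complement. The majority component of $\mathbb G-(K_x\cup K_y\cup K_z)$ lies in the majority component for each of the three edges. Any face incident with it is absent from the sum and differs from $f$. So the sum is $\{f\}$.

Now add these identities over all faces. Each $F_{xy}$ appears twice, so the left side is empty. The right side is the set of all faces, a contradiction. □

**Proof of Prop. 4.** Extend the underlying graph to a triangulation $\mathbb G$ and choose a root $r$. Call two nodes *linked* if they are adjacent in $\mathbb G$ or lie on a common path of $\mathcal S$. Let $L_i$ be the nodes at link distance $i$ from $r$. Each union $L_0\cup\dots\cup L_i$ is connected in $\mathbb G$, since a sampled path meeting $L_t$ stays in layers up to $t+1$. Let $U_j$ omit the layers with index congruent to $j$ modulo $q$.

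Consider a pair of nodes that lie together on infection paths of total weight at least $\zeta$. Each draw links the pair with probability at least $\zeta/n^2$. So all such pairs are linked, except with probability $n^2e^{-N}$. Then the paths containing an unlinked pair weigh at most $n^2\zeta$. Every other path meets at most two layers, which proves (a).

The top regions are the components of $\mathbb G[U_j]$. Each lies strictly between layers $i$ and $i+q$ for some $i$, possibly negative. Let $Z=L_0\cup\dots\cup L_{\max(i,0)}$. It meets this top region in at most the node $r$.

For each node $x$ of $\mathbb G$, build $K_x$ as follows. If $x$ is beyond layer $i+q$, follow any path of $\mathbb G$ toward $r$ until it first reaches that layer. This part avoids the top region. Then descend to $Z$ by at most $q$ links, adding the current node or the linking sampled path at each step. Finally add $Z$. The set $K_x$ is connected, and its intersection with the top region is covered by $q+1$ sampled paths or single nodes.

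For a region $C$ inside this top region, find the triple of Prop. 3 by exhaustive search. Set $X_C=C\cap(K_x\cup K_y\cup K_z)$. The child regions are the components of $\mathbb G[C\setminus X_C]$. Each has at most $|C|/2$ nodes, and so $X_C\neq\emptyset$ because $C$ is connected. This proves (b) and (c).

A path inside $U_j$ lies in a top region. It must meet $X_C$ for the smallest region $C$ containing it, since otherwise it would lie in a child of $C$. This proves (d). □
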